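\documentclass[letterpaper,11pt]{article}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\newcommand{\E}{{\bf E}}
\newcommand{\dist}{\operatorname{dist}}

\title{A Sharp Threshold for the Central Limit Theorem\\ in Transportation Distance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\begin{abstract}
We determine how fast a cost function may grow if the CLT is to hold in the
corresponding transportation distance. For independent identically distributed
vectors in a separable Banach space and the cost $\exp(\lambda\|x-y\|^2/2)-1$, we
obtain necessary and sufficient conditions for convergence, as well as the exact
exponential rate of divergence. The critical value of $\lambda$ is expressed through
the Laplace transform of a summand. This expression is valid for all sub-Gaussian
summands satisfying the CLT if and only if the space has nontrivial type.
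The threshold is also found for $\psi$-mixing and for associated stationary sequences.
\end{abstract}

\section{Introduction}

Let $(M,d)$ be a complete separable metric space. Throughout,
$C:[0,+\infty)\to[0,+\infty)$ is continuous and non-decreasing, $C(0)=0$, and
$c(x,y)=C(d(x,y))$. For Borel probability measures $\mu$ and $\nu$ on $M$, put
$$T_c(\mu,\nu)=\inf_\pi\int c(x,y)\,d\pi(x,y),$$
where $\pi$ runs over the couplings of $\mu$ and $\nu$. We write $T_\lambda$ for
this distance when $C(t)=e^{\lambda t^2/2}-1$, $\lambda>0$, and we measure the growth
of a general cost by
$$\kappa=\limsup_{t\to\infty}\frac{2\log(1+C(t))}{t^2}\in[0,+\infty].$$

Let $X,X_1,X_2,\dots$ be independent identically distributed centered random vectors
in a real separable Banach space $({\bf B},\|\cdot\|)$. Set $S_n=X_1+\dots+X_n$ and
$Y_n=S_n/\sqrt n$, and let $\mu_n$ be the law of $Y_n$. Assume that $X$ satisfies the
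CLT, so that $\mu_n$ converges weakly to the law $\gamma$ of a centered Gaussian
vector $G$. We ask for which costs $T_c(\mu_n,\gamma)\to0$.

On the real line and for $C(t)=t^p$, $p\ge2$, a finite moment of order $p$ is all
that is needed (Johnson and Samworth \cite{JS}). Optimal rates for these costs were
found by Rio \cite{Rio}, Bobkov \cite{Bob} and, in ${\bf R}^k$, Bonis \cite{Bon}.
Rio also treated costs of exponential growth, and Zaitsev \cite{Zai} recently extended
that result to laws with slowly growing cumulants. Other convex costs are studied by
Dedecker, Merlev\`ede and Rio \cite{DMR} and, under weak dependence, by Jirak
\cite{Jir}. Polynomial and exponential costs all have $\kappa=0$.

Costs with $\kappa>0$ were considered by Ekisheva and Houdr\'e \cite{EH}. Their
Theorem 3(ii) asserts the CLT in $T_c$ for real summands if
$\E C(4\sqrt2|Z|)<\infty$ and $\sum_kk^k\E X^{2k}<\infty$; here and below $Z$ is
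standard normal. Since $\E X^{2k}\ge(\E X^2)^k$, this series diverges unless $X=0$.
Nor can its convergence be replaced by the boundedness of $X$ (Example 1 below).
Their method deduces convergence in $T_c$ from that of $\E C(2\|Y_n\|)$. Together with
the results on exponential moments of normalized sums of Kuelbs \cite{Kue} and of
de Acosta and Gin\'e \cite{AG}, it covers small values of $\kappa$, but it cannot go
beyond the range where $C(2\|G\|)$ is integrable. To our knowledge, the correct range
has not been determined before, even for coin tossing.

The answer is given by the following quantity. For $f$ in the dual space ${\bf B}^*$, let
$$\Lambda(f)=\log\E e^{f(X)},\qquad \ell(f)=\sqrt{2\Lambda(f)},\qquad
\sigma(f)=\sqrt{\E f(X)^2},$$
and let
\begin{equation}\label{delta}
\delta=\sup_{f\ne0}\frac{|\ell(f)-\sigma(f)|}{\|f\|}.
\end{equation}
Thus $\delta=0$ if and only if $X$ is Gaussian. We use the conventions
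$0^{-2}=\infty$ and $\infty^{-2}=0$. In finite dimension we prove (Corollary 1) that
$$\kappa<\delta^{-2}\ \Longrightarrow\ T_c(\mu_n,\gamma)\to0,\qquad\quad
\kappa>\delta^{-2}\ \Longrightarrow\ \limsup_nT_c(\mu_n,\gamma)=\infty.$$
The same dichotomy holds for all sub-Gaussian $X$ precisely in the Banach spaces of
nontrivial type (Theorem 3). For $T_\lambda$ we give a necessary and sufficient
condition, which is valid in every separable Banach space and includes the critical
case (Theorem 2). Dependent sequences are treated in Theorems 4 and 5.

Two earlier works are close in spirit. Bobkov, Chistyakov and G\"otze \cite{BCG}
characterized the CLT in R\'enyi divergence by finiteness of the divergence together
with a strict upper bound on the Laplace transform. Their theorem is the model for the
form of Theorem 2. For transportation, the bound is two-sided, and no density is needed.
Yu \cite{Yu} computed the large deviation exponent of the smallest probability, over
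couplings of two product measures, that an additive cost exceeds a given level. He did
so by comparing level sets of two relative entropies, and our Lemma 3 uses the same
idea. Here, however, a single coupling has to work at all scales at once, including
those beyond the range of the large deviation principle.

\section{Bounds for the Transportation Distance}

This section contains our two tools. Let $B(x,s)$ be the open ball with center $x$ and
radius $s$. For $s,r>0$ and $0<\eta<1$, we call $\mu$ and $\nu$
{\it $(s,r,\eta)$-close} if
$$\mu\left\{x:\ \nu(B(x,s))<e^{-(1-\eta)r^2/2}\right\}\le e^{-r^2/2},$$
and if the same holds with $\mu$ and $\nu$ interchanged. This property is preserved
when $s$ increases.

\medskip
\noindent
{\bf Theorem 1.} {\it Let $0<\eta<1$, and let $1\le k<N\le\infty$ be integers with
$\sum_{r>k}e^{r-\eta r^2/2}\le1/2$. Let $L$ be a bounded Borel set such that
$\mu(L^c),\nu(L^c)\le e^{-k^2/2}$, and let $b=C(\operatorname{diam}L)$. Assume that
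$\mu$ and $\nu$ are $(s_r,r,\eta)$-close for every integer $r$ with $k<r\le N$.
Then, for any coupling $\pi$ of $\mu$ and $\nu$,
\begin{equation}\label{main}
T_c(\mu,\nu)\le T_{c\wedge b}(\mu,\nu)+2\sum_{k<r\le N}C(s_r)e^{-(r-1)^2/2}
+2\sup_{\pi(F)\le e^{-N^2/2}}\int_Fc\,d\pi.
\end{equation}
The last term vanishes if $N=\infty$.}

\medskip
In our applications, weak convergence controls the first term of \eqref{main},
moderate and large deviations control the second, and a product coupling controls
the third. In the opposite direction, a good coupling with a Gaussian variable
constrains the Laplace transform from both sides.

\medskip
\noindent
{\bf Lemma 1.} {\it Let $\sigma,\Delta>0$. Put $a=\min\{1,\sigma/\Delta-1\}$ if
$\Delta<\sigma$, and $a=1$ otherwise. Let $Y$ be a centered non-degenerate real random
variable, let $Z$ be defined on the same probability space, and let $t\ne0$. If
$\E e^{s(Y-\sigma Z)}<e^{\Delta^2s^2/2}$ whenever $|s|\ge a|t|$, then}
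$$\left|\,|t|^{-1}\sqrt{2\log\E e^{tY}}-\sigma\right|<\Delta.$$

\section{Applications to the Central Limit Theorem}

\subsection{Independent sequences}

We keep the setting of the Introduction; in particular, $X$ satisfies the CLT. We call
$X$ {\it sub-Gaussian} if $\E e^{\theta\|X\|^2}<\infty$ for some $\theta>0$. For such
an $X$, let
$$I(x)=\sup_f\{f(x)-\Lambda(f)\},\qquad J(x)=\sup_f\{f(x)-\sigma(f)^2/2\}$$
be the Cram\'er transforms of $X$ and $G$. The sets $K_u=\{I\le u^2/2\}$ and
$K=\{J\le1/2\}$ are convex and compact. For $u>0$, let $h(u)$ be the Hausdorff
distance between $u^{-1}K_u$ and $K$, and let $h(0)=0$.

Our main result is the following.

\medskip
\noindent
{\bf Theorem 2.} {\it Let $\bf B$ be a separable Banach space and let $\lambda>0$. Then
\begin{equation*}
T_\lambda(\mu_n,\gamma)\to0\Longleftrightarrow
\begin{cases}
(a)\ \ T_\lambda(\mu_n,\gamma)<\infty\ \text{ for all large } n,\\
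(b)\ \ |\ell(f)-\sigma(f)|<\|f\|/\sqrt\lambda\ \text{ for all } f\ne0.
\end{cases}
\end{equation*}
Moreover, $(a)$ alone implies that $X$ is sub-Gaussian and that}
\begin{equation}\label{rate}
\lim_{n\to\infty}\frac1n\log\left(1+T_\lambda(\mu_n,\gamma)\right)
=\frac12\sup_{u\ge0}u^2\left(\lambda h(u)^2-1\right).
\end{equation}

\medskip
Whether (a) can be dispensed with below the critical value depends on the geometry of
$\bf B$. Recall that $\bf B$ has {\it nontrivial type} if, for some $p>1$ and some
constant $A$, $\E\|\sum\varepsilon_ix_i\|\le A(\sum\|x_i\|^p)^{1/p}$ for all finite
families $(x_i)$, the $\varepsilon_i$ being independent symmetric signs. This is so for
finite-dimensional spaces, for Hilbert spaces and for $L^p$, $1<p<\infty$.

\medskip
\noindent
{\bf Theorem 3.} (i) {\it If $X$ is sub-Gaussian and $\kappa>\delta^{-2}$, then}
$$\limsup_n\frac1n\log\left(1+T_c(\mu_n,\gamma)\right)>0.$$

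(ii) {\it Let $X$ be sub-Gaussian and let $\bf B$ have nontrivial type, or else let $X$
be bounded and $\bf B$ arbitrary. If $\kappa<\delta^{-2}$, then}
$T_c(\mu_n,\gamma)\to0$.

(iii) {\it If $\bf B$ does not have nontrivial type, then for any $\varepsilon>0$ there
is a sub-Gaussian $X$ in $\bf B$ which satisfies the CLT, has $\delta\le\varepsilon$,
and is such that $T_1(\mu_n,\gamma)=\infty$ for all $n$.}

\medskip
\noindent
{\bf Corollary 1.} {\it Let $\bf B$ be finite-dimensional, and let $X$ be any centered
vector with $\E\|X\|^2<\infty$. Then $T_c(\mu_n,\gamma)\to0$ if $\kappa<\delta^{-2}$,
and $\limsup_nT_c(\mu_n,\gamma)=\infty$ if $\kappa>\delta^{-2}$. In particular, if
$\kappa=\infty$, the CLT in $T_c$ holds only for Gaussian $X$.}

\medskip
The Orlicz--Wasserstein distance associated with $\psi_2(t)=e^{t^2}-1$ is
$W_{\psi_2}=\inf\{a>0:T_{2/a^2}\le1\}$. In contrast with the distance associated with
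$e^t-1$ (see \cite{Rio}), it tends to zero only in the Gaussian case.

\medskip
\noindent
{\bf Corollary 2.} {\it If $X$ and $\bf B$ are as in Theorem $3${\rm(ii)}, then}
$W_{\psi_2}(\mu_n,\gamma)\to\sqrt2\,\delta$.

\medskip
At the critical value $\lambda=\delta^{-2}$, condition (b) says that the supremum in
\eqref{delta} is not attained. Both convergence and its failure occur there.

\medskip
\noindent
{\bf Example 1.} Let $X$ be a standardized Bernoulli variable with parameter
$p\le1/2$. The infimum of $\ell(t)/|t|$ is $0$ and is not attained. By the inequality
of Kearns and Saul \cite{KS}, its supremum is
$$v_p=\left(\frac{1-2p}{2p(1-p)\log((1-p)/p)}\right)^{1/2},\qquad v_{1/2}=1,$$
and it is attained when $p<1/2$. So (b) holds if and only if $\lambda\le1$ and
$\lambda(v_p-1)^2<1$. Condition (a) holds for all $\lambda\le1$. Indeed, under the
quantile coupling $|Y_n-Z|\le|Z|-a_n$ for some $a_n>0$ as soon as $|Z|$ is large
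enough, and $\E e^{(|Z|-a_n)^2/2}<\infty$. Let $p_*\approx0.037$ solve $v_p=2$. Then
\begin{equation*}
T_\lambda(\mu_n,\gamma)\to0\Longleftrightarrow
\begin{cases}
\lambda\le1,&\text{if } p_*<p\le1/2,\\
\lambda<(v_p-1)^{-2},&\text{if } p\le p_*.
\end{cases}
\end{equation*}
Since $v_p\to\infty$ as $p\to0$, no cost with $\kappa>0$ is admissible for all bounded
summands of variance one.

\medskip
\noindent
{\bf Example 2.} Let $X=\sqrt{1-a^2}\,Z+a\varepsilon$, where $0<a<1$ and
$\varepsilon$ is an independent symmetric sign. Then $\delta=1-\sqrt{1-a^2}$, so the
critical value is equivalent to $4/a^4$ as $a\to0$. The CLT may therefore hold for
costs growing much faster than any function integrable with respect to $\gamma$.

\medskip
\noindent
{\bf Remark 1.} On the real line, $T_\lambda(\mu_n,\gamma)=O(1/n)$ whenever
$\lambda<\delta^{-2}$. Indeed, the quantile coupling is optimal for all convex costs
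\cite{Maj}. Take conjugate exponents $p,q$ with $p\lambda<\delta^{-2}$. The inequality
$e^x-1\le xe^x$ and H\"older's inequality give
$T_\lambda\le\frac\lambda2W_{2q}^2(1+T_{p\lambda})^{1/p}$, where the Wasserstein
distance $W_{2q}(\mu_n,\gamma)$ is $O(n^{-1/2})$ by \cite{Rio}.

\subsection{Mixing sequences}

In the rest of this section, $(X_n)$ is a strictly stationary sequence of centered real
variables with $\E e^{\theta X_1^2}<\infty$ for some $\theta>0$. Again $\mu_n$ is the
law of $Y_n=S_n/\sqrt n$, and now $\gamma=N(0,\sigma^2)$, $0<\sigma<\infty$. Put
$$\ell_n(t)=\sqrt{2\log\E e^{tY_n}},\qquad
\delta_n=\sup_{t\ne0}\left|\frac{\ell_n(t)}{|t|}-\sigma\right|,\qquad
\delta_*=\limsup_n\delta_n.$$
In the independent case $\delta_n=\delta$ for every $n$.

Let ${\mathcal F}_j^k$ be the $\sigma$-field generated by $X_i$, $j\le i\le k$. We
assume that there are an integer $g\ge1$ and a constant $0<c_0\le1$ such that
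\begin{equation}\label{mix}
P(E\cap F)\ge c_0P(E)P(F),\qquad E\in{\mathcal F}_1^k,\quad
F\in{\mathcal F}_{k+g}^{\infty},\quad k\ge1.
\end{equation}
This holds for $m$-dependent sequences, for functions of finite irreducible aperiodic
Markov chains and, more generally, for $\psi$-mixing sequences, whatever the mixing
rate (see Bradley \cite{Bra}). We do not treat arbitrary strongly mixing sequences.

\medskip
\noindent
{\bf Theorem 4.} {\it Assume \eqref{mix}, and let $\mu_n\Longrightarrow\gamma$.}

(i) {\it If $\kappa<\delta_*^{-2}$, then} $T_c(\mu_n,\gamma)\to0$.

(ii) {\it If $\lambda>\delta_*^{-2}$, then} $\limsup_nT_\lambda(\mu_n,\gamma)=\infty$.

\subsection{Associated sequences}

The sequence $(X_n)$ is associated if any two bounded coordinatewise non-decreasing
functions of finitely many of its terms are non-negatively correlated. By Newman's
theorem \cite{New}, $\mu_n\Longrightarrow\gamma$ as soon as
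\begin{equation}\label{cov}
0<\sigma^2=\E X_1^2+2\sum_{k\ge2}\E X_1X_k<\infty.
\end{equation}
No rate of decay of the covariances is assumed below.

\medskip
\noindent
{\bf Theorem 5.} {\it Let $(X_n)$ be associated and satisfy \eqref{cov}. Then
$\delta_n\to\delta_*$ in $[0,+\infty]$.}

(i) {\it If $\kappa<\delta_*^{-2}$, then} $T_c(\mu_n,\gamma)\to0$.

(ii) {\it If $\lambda>\delta_*^{-2}$, then} $T_\lambda(\mu_n,\gamma)\to\infty$.

\section{Proofs}

\begin{proof}[{\bf Proof of Theorem 1.}]
Put $p_r=e^{-(1-\eta)r^2/2}$, $q_r=e^{-r^2/2}$ and $q_\infty=0$. By assumption,
$\sum_{r>k}q_{r-1}/p_r\le1/2$. Let $E_k=L^c$ and, for $k<r\le N$, let
$E_r=\{x:\nu(B(x,s_r))<p_r\}$. The sets
$$A_r=(E_k\cap\dots\cap E_{r-1})\setminus E_r,\quad k<r\le N,\qquad
A_*=\bigcap_{k\le r\le N}E_r$$
form a Borel partition of $L^c$, with $\mu(A_r)\le q_{r-1}$ and $\mu(A_*)\le q_N$.

Let $\alpha_*$ be the restriction of $\pi$ to $A_*\times M$. Let $\nu_*$ be its second
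marginal, and let $\nu'=\nu-\nu_*$. For $x\in A_r$ we have
$\nu'(B(x,s_r))\ge p_r-q_N\ge p_r/2$, because $q_N\le q_{r-1}\le p_r/2$. Define
$$\alpha(dx,dy)=\alpha_*(dx,dy)+\sum_{k<r\le N}
\frac{{\bf 1}_{A_r}(x){\bf 1}_{\{d(x,y)<s_r\}}}{\nu'(B(x,s_r))}\,\mu(dx)\nu'(dy).$$
The first marginal of $\alpha$ is the restriction of $\mu$ to $L^c$. Its second
marginal is at most $\nu_*+\sum_r(2q_{r-1}/p_r)\nu'\le\nu$. Also, $\int c\,d\alpha$
is at most half the sum of the last two terms of \eqref{main}. In the same way we get
a measure $\alpha'$, with the same bound on its cost, whose second marginal is the
restriction of $\nu$ to $L^c$ and whose first marginal is at most $\mu$.

By the Kantorovich duality (\cite{Vil}, Theorem 1.3), $T_c(\mu,\nu)$ is the supremum of
$\int\phi\,d\mu-\int\psi\,d\nu$ over bounded continuous $\phi,\psi$ with
$\phi(x)-\psi(y)\le c(x,y)$. Adding a constant to both functions, assume that
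$\inf_L\psi=0$. Then $\phi\le b$ on $L$. Write
$$t=\tau_0(t)+\tau_1(t)+\tau_2(t),\qquad \tau_0(t)=(t\vee0)\wedge b,\quad
\tau_1(t)=(t-b)\vee0,\quad\tau_2(t)=t\wedge0.$$
Each $\tau_i$ is non-decreasing and $1$-Lipschitz, so
$\tau_i(\phi(x))-\tau_i(\psi(y))\le c(x,y)$. Let
$D_i=\int\tau_i(\phi)d\mu-\int\tau_i(\psi)d\nu$. Since $0\le\tau_0\le b$, we have
$D_0\le T_{c\wedge b}(\mu,\nu)$. Since $\tau_1(\phi)=0$ on $L$ and $\tau_1(\psi)\ge0$,
$$D_1\le\int\left(\tau_1(\phi(x))-\tau_1(\psi(y))\right)d\alpha\le\int c\,d\alpha.$$
Since $\tau_2(\psi)=0$ on $L$ and $\tau_2(\phi)\le0$, likewise
$D_2\le\int c\,d\alpha'$. Adding the three bounds gives \eqref{main}.
\end{proof}

\begin{proof}[{\bf Proof of Lemma 1.}]
Let $v=|t|^{-1}\sqrt{2\log\E e^{tY}}$ and $D=Y-\sigma Z$. Apply H\"older's inequality
to $e^{tY}=e^{t\sigma Z}e^{tD}$ with $p=(\sigma+\Delta)/\sigma$ and
$q=(\sigma+\Delta)/\Delta$. This gives $v^2<p\sigma^2+q\Delta^2=(\sigma+\Delta)^2$.
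If $\Delta\ge\sigma$, then $v>0\ge\sigma-\Delta$. Otherwise apply H\"older's inequality
to $e^{t\sigma Z/p}=e^{tY/p}e^{-tD/p}$ with $p=\sigma/(\sigma-\Delta)$ and
$q=\sigma/\Delta$. Since $q/p\ge a$, we get $\sigma^2<pv^2+q\Delta^2$, that is,
$v>\sigma-\Delta$.
\end{proof}

For Theorems 2 and 3 we need the following classical facts about a centered
sub-Gaussian $X$ satisfying the CLT. LDP stands for the large deviation principle. The
rate functions $I$ and $J$ are convex, vanish at $0$, and have compact level sets.

\smallskip
(F1) (Donsker and Varadhan \cite{DV}; \cite{DS}, Section 3.3.) The sequence $S_n/n$
satisfies the LDP with speed $n$ and rate $I$, and
$\Lambda(f)=\sup_x\{f(x)-I(x)\}$. Also, $I(x)$ is the infimum of the relative entropy
$H(Q|\mu_1)$ over the probability measures $Q$ with mean $x$.

(F2) (\cite{DS}, Section 3.4.) As $r\to\infty$, $G/r$ satisfies the LDP with speed
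$r^2$ and rate $J$. We have $\{J\le r^2/2\}=rK$ and $\max_Kf=\sigma(f)$. By the
Cameron--Martin formula and symmetry, $\gamma(B(x,s))\ge e^{-J(x)}\gamma(B(0,s))$.

(F3) (Chen \cite{Chen}, de Acosta \cite{dA}.) If $r_n\to\infty$ and
$r_n/\sqrt n\to0$, then $Y_n/r_n$ satisfies the LDP with speed $r_n^2$ and rate $J$.

\smallskip
We write $\bar\sigma=\max_{x\in K}\|x\|=\sup_{\|f\|=1}\sigma(f)$. In Lemmas 2 and 3,
$X$ is sub-Gaussian.

\medskip
\noindent
{\bf Lemma 2.} {\it For every $u>0$ there exists $f\ne0$ such that
$h(u)\le|\ell(f)-\sigma(f)|/\|f\|$. Moreover, $\sup_uh(u)=\delta$.}

\begin{proof}
Put $m_u(f)=\max_{K_u}f\ge0$. By compactness, one of the convex sets $u^{-1}K_u$ and
$K$ has a point at distance $h(u)$ from the other. By the Hahn--Banach theorem there is
then an $f$ of norm one with $h(u)\le|m/u-\sigma(f)|$, where $m=m_u(f)$. For the first
assertion, it is enough to find $t_1,t_2>0$ with
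$$\ell(t_1f)/t_1\le m/u\le\ell(t_2f)/t_2.$$

If $m=0$, any $t_2$ will do. If $m>0$, take $t_2=u^2/m$; then
$\Lambda(t_2f)\ge t_2m-u^2/2=u^2/2$, as required. Next, $I(0)<u^2/2$, so the Lagrange
multiplier theorem for convex problems provides $\tau\ge0$ such that
$f(x)\le m+\tau(I(x)-u^2/2)$ whenever $I(x)<\infty$. If $\tau>0$, take $t_1=1/\tau$.
By (F1), $\Lambda(t_1f)\le t_1m-u^2/2\le t_1^2m^2/(2u^2)$. If $\tau=0$, then
$\Lambda(tf)\le tm$ for all $t>0$, and any large $t_1$ will do.

It follows that $\bar h=\sup_uh(u)\le\delta$. Conversely, for $\|f\|=1$ and $t>0$,
$$|m_u(f)-u\sigma(f)|\le u\bar h,\qquad\Lambda(tf)=\sup_{u>0}\{tm_u(f)-u^2/2\}.$$
Hence $\sigma(f)-\bar h\le\ell(tf)/t\le\sigma(f)+\bar h$, and $\delta\le\bar h$.
\end{proof}

\noindent
{\bf Lemma 3.} (i) {\it Let $r_j\to\infty$, $r_j/\sqrt{n_j}\to u\in[0,+\infty)$,
$\eta_j\downarrow0$ and $s>h(u)$. Then $\mu_{n_j}$ and $\gamma$ are
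$(sr_j,r_j,\eta_j)$-close for all large $j$.}

(ii) {\it Let $u>0$ and $0<s<h(u)$. Then, for all large $n$ and every cost $C$,}
\begin{equation}\label{low}
1+T_c(\mu_n,\gamma)\ge\left(1+C(su\sqrt n)\right)e^{-nu^2/2}.
\end{equation}

\begin{proof}
(i) Arguing along subsequences, we may assume that $n_j$ is strictly increasing. Let
$\xi_j=Y_{n_j}/r_j$ and $\xi_j'=G/r_j$. Both sequences satisfy the LDP with speed
$r_j^2$. The rate for $\xi'_j$ is $I_2=J$. The rate for $\xi_j$ is
$I_1(x)=I(ux)/u^2$ if $u>0$, by (F1), and $I_1=J$ if $u=0$, by (F3). The compact sets
$K^i=\{I_i\le1/2\}$ are at Hausdorff distance $h(u)$. By convexity,
$\{I_i<1/2\}$ is dense in $K^i$.

Let $4\varepsilon=s-h(u)$. Choose finitely many points $z_l$ with $I_2(z_l)<1/2$ such
that the balls $B(z_l,2\varepsilon)$ cover $K^2$. If $\dist(x,K^1)<\varepsilon$, then
$B(x,s)$ contains one of the balls $B(z_l,\varepsilon)$. By the LDP lower bound, for
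large $j$ and all $l$,
$$P(\xi'_j\in B(z_l,\varepsilon))\ge e^{-(1-\eta_j)r_j^2/2}.$$
Since the level sets of $I_1$ are compact, its infimum over the closed set
$\{\dist(\cdot,K^1)\ge\varepsilon\}$ exceeds $1/2$. So
$P(\dist(\xi_j,K^1)\ge\varepsilon)\le e^{-r_j^2/2}$ for large $j$. This is one of the
two required inequalities, and the other follows by symmetry.

(ii) We use the same notation with $n_j=n$ and $r=u\sqrt n$. After interchanging the
two sequences if necessary, we can find $x$ and $\varepsilon>0$ with $I_1(x)<1/2$ and
$\dist(x,K^2)>s+\varepsilon$. For large $n$,
$$P(\|\xi_n-x\|<\varepsilon)\ge2e^{-r^2/2},\qquad
P(\|\xi_n'-x\|\le s+\varepsilon)\le e^{-r^2/2}.$$
Under any coupling, therefore, $P(\|Y_n-G\|\ge sr)\ge e^{-r^2/2}$, and \eqref{low}
follows.
\end{proof}

\begin{proof}[{\bf Proof of Theorem 2.}]
Replacing $X$ by $\sqrt\lambda X$, we assume that $\lambda=1$.

\smallskip
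{\it Necessity.} Let $T_1(\mu_n,\gamma)\to0$. Then (a) is clear. Choose couplings with
$\E e^{\|Y_n-G\|^2/2}\to1$, and fix $f\ne0$. If $\sigma(f)=0$, then $f(X)=0$ and (b) is
trivial. Otherwise put $D_n=f(Y_n-G)/\|f\|$. We have
$$\E e^{sD_n-s^2/2}=\E\,e^{D_n^2/2}e^{-(D_n-s)^2/2}
\le\E\big(e^{D_n^2/2}-1\big)+\E e^{-(D_n-s)^2/2}.$$
Since $D_n\to0$ in probability, the right-hand side tends to $0$ uniformly in
$|s|\ge1+a'\sqrt n$, for any fixed $a'>0$. So, for large $n$, Lemma 1 applies with
$Y=f(Y_n)$, $\sigma=\sigma(f)$, $\Delta=\|f\|$ and $t=\sqrt n$. As
$\log\E e^{\sqrt nf(Y_n)}=n\Lambda(f)$, its conclusion is (b).

\smallskip
From now on we assume (a). Let $m$ be such that $T_1(\mu_j,\gamma)<\infty$ for all
$j\ge m$. By Fernique's theorem $Y_m$ is sub-Gaussian. By Jensen's inequality, so is
$X_1=\sqrt m\,\E(Y_m|X_1)$.

\smallskip
{\it The far tails.} We construct $R>0$ and couplings $\pi_n$ of $\mu_n$ and $\gamma$
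such that
\begin{equation}\label{far}
\sup_{\pi_n(F)\le e^{-R^2n}}\int_Fe^{\|x-y\|^2/2}\,d\pi_n\to0.
\end{equation}
For $m\le j<2m$, fix a coupling of $Y_j$ and $G$ for which $\zeta_j=\|Y_j-G\|$
satisfies $\E e^{\zeta_j^2/2}<\infty$. The functions
$$\varphi_j(t)=\E e^{t\sqrt j\,\zeta_j-jt^2/2}
=\E\,e^{\zeta_j^2/2}e^{-(t\sqrt j-\zeta_j)^2/2}$$
are integrable on $\bf R$ and tend to $0$ at infinity. The same is true of
$\varphi=\max_j\varphi_j$. Choose $R>0$ with $\varphi\le1/2$ on $[R,+\infty)$.

Write $n\ge m$ as $m_1+\dots+m_l$, with $l=\lfloor n/m\rfloor$ and $m\le m_i<2m$. Take
independent pairs $(Y^{(i)},G^{(i)})$, the $i$th distributed as the coupling fixed for
$j=m_i$. Let $\pi_n$ be the law of $\sum_i\sqrt{m_i/n}\,(Y^{(i)},G^{(i)})$. The
distance between the two coordinates is at most
$W=\sum_i\sqrt{m_i/n}\,\|Y^{(i)}-G^{(i)}\|$. For $w>R\sqrt n$ we have
$e^{w^2/2}\le\int_{R\sqrt n}^\infty e^{sw-s^2/2}ds$. Substituting $s=t\sqrt n$ and
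using independence, we obtain
$$\E e^{W^2/2}{\bf 1}_{\{W>R\sqrt n\}}\le\sqrt n\int_R^\infty\prod_{i=1}^l
\varphi_{m_i}(t)\,dt\le\sqrt n\,2^{1-l}\int\varphi(t)\,dt\to0.$$
The part of the integral in \eqref{far} where $W\le R\sqrt n$ is at most
$e^{-R^2n/2}$. This proves \eqref{far}.

\smallskip
{\it The upper bound.} Let $\beta\ge0$ be such that
\begin{equation}\label{beta}
u^2h(u)^2<u^2+2\beta\qquad\text{for all } u>0.
\end{equation}
We claim that there exist $\eta\in(0,1)$ and $k_0$ such that $\mu_n$ and $\gamma$ are
$(s_r,r,\eta)$-close whenever $k_0<r\le2R\sqrt n$, where
$$s_r=\left((1-\eta)r^2+2\beta n\right)^{1/2}.$$
If not, closeness fails along sequences $\eta_j\downarrow0$, $r_j\to\infty$ and $n_j$
with $r_j/\sqrt{n_j}\to u\in[0,2R]$. The lower limit of $s_{r_j}/r_j$ is
$(1+2\beta/u^2)^{1/2}$ if $u>0$, and is at least $1$ if $u=0$. In both cases it
exceeds $h(u)$, which contradicts Lemma 3(i).

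Fix $k\ge k_0$ large enough for Theorem 1. By tightness, there is a ball $L$, not
depending on $n$, whose complement has measure at most $e^{-k^2/2}$ under $\gamma$ and
under every $\mu_n$. Apply Theorem 1 with $\pi=\pi_n$ and
$N=\lfloor2R\sqrt n\rfloor$; note that $N^2/2\ge R^2n$ for large $n$. The first term
of \eqref{main} tends to $0$ by weak convergence and Skorokhod's representation. The
last one tends to $0$ by \eqref{far}. Thus
\begin{equation}\label{up}
T_1(\mu_n,\gamma)\le o(1)+2e^{\beta n}\sum_{r>k}e^{r-\eta r^2/2}.
\end{equation}

If (b) holds, then $h(u)<1$ for every $u$ by Lemma 2, and we may take $\beta=0$.
Letting $n\to\infty$ and then $k\to\infty$ in \eqref{up} gives
$T_1(\mu_n,\gamma)\to0$. In general, any $\beta$ larger than the right-hand side of
\eqref{rate} satisfies \eqref{beta}, so \eqref{up} gives the upper bound in
\eqref{rate}. The lower bound follows from \eqref{low} by letting $s\uparrow h(u)$.
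\end{proof}

\begin{proof}[{\bf Proof of Theorem 3.}]
(i) By Lemma 2, we can choose $u>0$, $0<s<h(u)$ and $\lambda<\kappa$ with
$\lambda s^2>1$. Take $t_j\to\infty$ with $1+C(t_j)\ge e^{\lambda t_j^2/2}$, and let
$n_j=\lceil t_j^2/(su)^2\rceil$. By \eqref{low} and the monotonicity of $C$,
$$\liminf_j\frac1{n_j}\log\left(1+T_c(\mu_{n_j},\gamma)\right)
\ge\frac{u^2}2(\lambda s^2-1)>0.$$

\smallskip
(ii) Take $\kappa<\lambda<\delta^{-2}$. For each $\varepsilon>0$ there is a constant
$A$ with $C(t)\le\varepsilon+A(e^{\lambda t^2/2}-1)$ for all $t$. So it suffices to
show that $T_\lambda(\mu_n,\gamma)\to0$. By scaling, assume that $\lambda=1$ and
$\delta<1$. Then (b) holds, and it remains to check (a).

If $X$ is bounded, then $\ell(tf)/t\to0$ as $t\to\infty$, so
$\bar\sigma\le\delta<1$. By (F2), $\E e^{(\|G\|+A)^2/2}<\infty$ for every constant
$A$. Any coupling then has finite cost.

Now let $\bf B$ have type $p>1$. By symmetrization, there are numbers
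$\omega_j=O(j^{1/p-1})$ such that, for any independent identically distributed square
integrable vectors $\xi_i$,
\begin{equation}\label{type}
\E\Big\|\frac1j\sum_{i=1}^j\xi_i-\E\xi_1\Big\|\le\omega_j\left(\E\|\xi_1\|^2\right)^{1/2}.
\end{equation}
Let $\E e^{\theta\|X\|^2}<\infty$ and $0<\varepsilon<1/2$. Choose $j$ with
$2\omega_j<\varepsilon\sqrt\theta$, and then any $n$ so large that
$$\omega:=2\omega_j+\sqrt{j/n}\le\varepsilon\sqrt\theta,\qquad
\omega_n\le\varepsilon^2\sqrt\theta.$$
We keep $n$ fixed and show that, for all large $r$, the measures $\mu_n$ and $\gamma$
are $(sr,r,\varepsilon/2)$-close with $s=\delta+(6+2\bar\sigma)\varepsilon$. For small
$\varepsilon$ we have $s<1$, and Theorem 1 with $N=\infty$ then gives
$T_1(\mu_n,\gamma)<\infty$.

\smallskip
{\it From $\mu_n$ to $\gamma$.} We use Maurey's empirical method \cite{Pis2}. Recall
that $\dist(x,rK)=\sup_{\|f\|\le1}\{f(x)-r\sigma(f)\}$. By separability, there is a
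countably valued Borel map $x\mapsto f_x$ with $\|f_x\|\le1$ and
$f_x(x)-r\sigma(f_x)\ge\dist(x,rK)-1$. For
${\bf i}=(i_1,\dots,i_j)\in\{1,\dots,n\}^j$, put
$$U_{\bf i}=\frac{\sqrt n}j\sum_{l=1}^jX_{i_l},\qquad
U'_{\bf i}=\frac1{\sqrt n}\sum_{i\le n,\ i\notin\{i_1,\dots,i_j\}}X_i,\qquad
f_{\bf i}=f_{U_{\bf i}}.$$
Let $V^2=\sum_{i\le n}\|X_i\|^2$. Applying \eqref{type} to samples from the empirical
distribution of $X_1,\dots,X_n$, we see that for every outcome there is an $\bf i$ with
$\|U_{\bf i}-Y_n\|\le\omega_jV$. Also $\|U'_{\bf i}-Y_n\|\le\sqrt{j/n}\,V$ for every
$\bf i$. Hence
$$\dist(Y_n,rK)\le\max_{\bf i}\left\{f_{\bf i}(U'_{\bf i})-r\sigma(f_{\bf i})\right\}
+1+\omega V.$$
The functional $f_{\bf i}$ is independent of $U'_{\bf i}$. For a fixed $f$ with
$\|f\|\le1$, \eqref{delta} gives
$\E e^{tf(U'_{\bf i})}\le e^{t^2(\sigma(f)+\delta)^2/2}$. By Chernoff's bound, each of
the $n^j$ terms in the maximum exceeds $\delta r$ with probability at most
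$e^{-r^2/2}$. Moreover,
$P(\omega V>\varepsilon r)\le(\E e^{\theta\|X\|^2})^ne^{-r^2}$. Therefore
$$P\left(\dist(Y_n,rK)>(\delta+\varepsilon)r+1\right)\le Ae^{-r^2/2},$$
where $A$ does not depend on $r$.

Use this with $(1+\varepsilon)r$ in place of $r$. For large $r$, outside a set of
$\mu_n$-measure at most $e^{-r^2/2}$, every $x$ lies within
$(\delta+3\varepsilon+2\varepsilon\bar\sigma)r$ of some $z\in(1-\varepsilon)rK$. By
(F2),
$$\gamma(B(x,sr))\ge\gamma(B(z,\varepsilon r))\ge\tfrac12e^{-(1-\varepsilon)^2r^2/2}
\ge e^{-(1-\varepsilon/2)r^2/2}.$$

\smallskip
{\it From $\gamma$ to $\mu_n$.} Put $\rho=(1-\varepsilon)r$ and $u=\rho/\sqrt n$. By
(F2), for large $r$ and outside a set of $\gamma$-measure at most $e^{-r^2/2}$, every
$y$ lies within $\varepsilon(1+\bar\sigma)r$ of some $z\in\rho K$. Since
$h(u)\le\delta$, there is $x\in K_u$ with $\|\sqrt n\,x-z\|\le\delta\rho$. By (F1),
there is a probability measure $Q$ with mean $x$ and $H(Q|\mu_1)\le u^2/2+1$. The
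entropy inequality gives, for large $r$,
$$\theta\int\|w\|^2dQ(w)\le H(Q|\mu_1)+\log\E e^{\theta\|X\|^2}\le u^2.$$
Let $E=\{\|S_n/n-x\|<\varepsilon u\}$. By \eqref{type} and Markov's inequality,
$Q^{\otimes n}(E)\ge1-\varepsilon$. The entropy inequality for the partition
$\{E,E^c\}$ gives
$$Q^{\otimes n}(E)\log\frac1{P(E)}\le nH(Q|\mu_1)+\log2.$$
Consequently, for large $r$,
$$\mu_n(B(y,sr))\ge P(E)\ge\exp\left(-\frac{\rho^2/2+n+\log2}{1-\varepsilon}\right)
\ge e^{-(1-\varepsilon/2)r^2/2}.$$
This completes the proof of (ii).

\smallskip
(iii) By Pisier's theorem \cite{Pis1}, a space without nontrivial type contains
$\ell_1^N$ uniformly. So for each $k$ there are vectors $e_{k,l,i}$,
$1\le l\le k$, $1\le i\le k^3$, of norm at most one, with
$\|\sum_{l,i}t_{l,i}e_{k,l,i}\|\ge\frac12\sum_{l,i}|t_{l,i}|$ for all scalars
$t_{l,i}$. Let $p_k=e^{-k^2/100}$, and let $k_0\ge\max\{4,\varepsilon^{-2}\}$ be such
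that $\sum_{k\ge k_0}p_k\le1$. Select a pair $(k,l)$, $k\ge k_0$, $l\le k$, with
probability $p_k/k$, and put
$$X=k^{-2}\sum_{i=1}^{k^3}\varepsilon_ie_{k,l,i},$$
with independent symmetric signs $\varepsilon_i$. If no pair is selected, put $X=0$.

At level $k$ we have $\|X\|\le k$, so $X$ is sub-Gaussian. Conditioning on $(k,l)$
gives $\E e^{f(X)}\le e^{\|f\|^2/(2k_0)}$. Hence $\ell(f)$ and $\sigma(f)$ both lie in
$[0,\|f\|/\sqrt{k_0}]$, so that $\delta\le\varepsilon$ and $\bar\sigma\le1/2$. The
contribution of level $k$ to $Y_n$ is a combination of the $k^4$ vectors $e_{k,l,i}$,
with centered coefficients of variance at most $k^{-4}p_k$. Its mean norm is thus at
most $k^2\sqrt{p_k}$, which is summable and does not depend on $n$. It follows that
$(\mu_n)$ is tight and that $X$ satisfies the CLT.

Fix $n$, and let $k\ge\max\{n,k_0\}$. With probability $(p_k/k)^n$, the vector $X_l$
selects the pair $(k,l)$ for each $l\le n$, and then $\|Y_n\|\ge k\sqrt n/2$. On the
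other hand, (F2) gives $P(\|G\|\ge k\sqrt n/4)\le e^{-nk^2/10}$ for large $k$. So, for
all large $k$,
$$1+T_1(\mu_n,\gamma)\ge\tfrac12(p_k/k)^ne^{nk^2/32}.$$
The right-hand side tends to infinity with $k$.
\end{proof}

\begin{proof}[{\bf Proof of Corollaries 1 and 2.}]
If $X$ is sub-Gaussian, Corollary 1 is contained in Theorem 3. Otherwise, since the
dimension is finite, there is an $f$ of norm one such that for each $v>0$ some $x>0$
satisfies $P(f(X)\ge x)\ge e^{-x^2/v}$. In particular $\delta=\infty$, and only the
case $\kappa>0$ has to be considered. Take $0<\lambda<\kappa$ and
$v>8\max\{\sigma(f)^2,1/\lambda\}$. Then
$$P(f(Y_n)\ge x\sqrt n)\ge e^{-nx^2/v},\qquad
P(f(G)\ge x\sqrt n/2)\le e^{-nx^2/(8\sigma(f)^2)}.$$
Thus $T_c(\mu_n,\gamma)\ge\frac12C(x\sqrt n/2)e^{-nx^2/v}$ for large $n$. As in the
proof of Theorem 3(i), this tends to infinity along a subsequence.

For Corollary 2, note that $T_{2/a^2}(\mu_n,\gamma)\to0$ when $a>\sqrt2\,\delta$, by
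Theorem 3(ii). When $a<\sqrt2\,\delta$, it tends to infinity by Lemma 2 and
\eqref{low}.
\end{proof}

For dependent sequences we do not assume any LDP. The next lemma replaces its lower
bound, and it uses only a fixed number of blocks.

\medskip
\noindent
{\bf Lemma 4.} {\it Let $0<w'<w\le v$. There is $u_0=u_0(w',w)$ with the following
property. Let $Y$ be a real random variable with $P(Y\ge0)\ge1/3$ and
$$e^{w^2t^2/2}\le\E e^{tY}\le e^{v^2t^2/2},\qquad t\ge0.$$
Then for all $u\ge u_0$ and $k\ge1$ there are $x_1,\dots,x_k\ge0$ such that}
$$\sum_{i=1}^kx_i\ge ku\left(w'-\frac{3v}{\sqrt k}\right),\qquad
\prod_{i=1}^kP(Y\ge x_i)\ge\frac1{27}e^{-ku^2/2}.$$

\begin{proof}
The variable $Y$ is unbounded above, so $\chi(x)=-\log P(Y\ge x)$ is finite. By
Chernoff's bound, $\chi(x)\ge x^2/(2v^2)$ for $x\ge0$. We first show that, for large
$u$, the convex hull of $\{(x,\chi(x)):x\ge0\}$ meets the quadrant
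$\{(x,y):x\ge w'u,\ y\le u^2/2\}$.

Suppose it does not. A separating line cannot be vertical, so there is $t\ge0$ such
that $tx-\chi(x)\le A:=tw'u-u^2/2$ for all $x\ge0$. In other words,
$P(Y\ge x)\le e^{A-tx}$, and in particular $e^A\ge1/3$. Fix $a\in(w'/w,1)$.
Integrating the tail bound gives
$$e^{a^2w^2t^2/2}\le\E e^{atY}\le1+\frac a{1-a}\,e^A\le\left(3+\frac a{1-a}\right)e^A.$$
Hence
$$\frac{u^2}2-\log\left(3+\frac a{1-a}\right)\le tw'u-\frac{a^2w^2t^2}2
\le\left(\frac{w'}{aw}\right)^2\frac{u^2}2,$$
which is impossible for $u$ beyond some $u_0(w',w)$.

By Carath\'eodory's theorem, there are now $y_1,y_2,y_3\ge0$ and convex weights
$\theta_l$ with $\sum\theta_ly_l\ge w'u$ and $\sum\theta_l\chi(y_l)\le u^2/2$. Let
$\lfloor k\theta_l\rfloor$ of the $x_i$ be equal to $y_l$, and let the remaining ones,
at most three, be $0$. The bound on the product follows. Since
$\theta_ly_l^2\le2v^2\theta_l\chi(y_l)\le v^2u^2$, rounding decreases the sum
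$k\sum\theta_ly_l$ by at most $\sum_l\sqrt{k\theta_l}\,y_l\le3\sqrt k\,vu$.
\end{proof}

\begin{proof}[{\bf Proof of Theorems 4 and 5.}]
(i) Choose $\delta_*<\Delta<\Delta'$ with $\kappa\Delta'^2<1$, and put
$v=\sigma+\Delta$, $w=\sigma-\Delta$. For large $n$ we have $P(Y_n\ge0)\ge1/3$ and
$w|t|\le\ell_n(t)\le v|t|$ for all $t$. Let $\Phi$ be the distribution function of
$Z$. We show that there are $z_0$ and $n_0$ such that
\begin{equation}\label{tails}
P\left(Y_n\ge(\sigma+\Delta')z\right)<1-\Phi(z)<P\left(Y_n\ge(\sigma-\Delta')z\right),
\qquad z\ge z_0,\ n\ge n_0.
\end{equation}
The first inequality follows from Chernoff's bound $P(Y_n\ge x)\le e^{-x^2/(2v^2)}$.
The second is clear if $\Delta'\ge\sigma$.

Let $\Delta'<\sigma$, $\varepsilon=(\Delta'-\Delta)/4$ and $w'=w-\varepsilon$. Fix $k$
with $3v/\sqrt k\le\varepsilon$. In the associated case put $g=c_0=1$. Let
$m=\lfloor n/k\rfloor-g$, and choose in $\{1,\dots,n\}$ a family of $k$ blocks of $m$
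consecutive indices, separated by gaps of length $g$. Denote the block sums by
$\Sigma_1,\dots,\Sigma_k$. The remainder $R_n=S_n-\sum_i\Sigma_i$ has at most $k(g+1)$
terms.

For large $n$, Lemma 4 applies to $Y_m$. Use it with $u=z/\sqrt k$, where
$z\ge u_0\sqrt k$. By stationarity and either \eqref{mix} or association,
$$P\left(\Sigma_i\ge\sqrt m\,x_i\text{ for all } i\right)
\ge c_0^k\prod_iP(Y_m\ge x_i)\ge\frac{c_0^k}{27}\,e^{-z^2/2}.$$
On this event,
$\sum_i\Sigma_i\ge\sqrt{km}\,(w'-\varepsilon)z\ge\sqrt n\,(w'-2\varepsilon)z$ for large
$n$. Since $X_1$ is sub-Gaussian, a union bound gives
$P(|R_n|\ge\varepsilon z\sqrt n)\le Ae^{-z^2}$ for large $n$, with $A$ depending on
neither $n$ nor $z$. As $w'-3\varepsilon=\sigma-\Delta'$, we obtain
$$P\left(Y_n\ge(\sigma-\Delta')z\right)\ge\frac{c_0^k}{27}\,e^{-z^2/2}-Ae^{-z^2}.$$
This exceeds $1-\Phi(z)$ for large $z$, and \eqref{tails} is proved.

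The sequence $(-X_n)$ satisfies the same hypotheses, so \eqref{tails} also holds for
$-Y_n$. Let $F_n$ be the distribution function of $Y_n$, and let
$Q_n=F_n^{-1}\circ\Phi$. Then $|Q_n(z)-\sigma z|\le\Delta'|z|$ for $|z|\ge z_0$ and
large $n$. By monotonicity, the $Q_n$ are uniformly bounded on $[-z_0,z_0]$, and by
weak convergence $Q_n(z)\to\sigma z$ for every $z$. Since $\E C(\Delta'|Z|)<\infty$,
dominated convergence yields
$$T_c(\mu_n,\gamma)\le\E C(|Q_n(Z)-\sigma Z|)\to0.$$

\smallskip
(ii) Suppose that $T_\lambda(\mu_n,\gamma)$ is bounded along a subsequence, to which we
restrict $n$. There are couplings with $\E e^{\lambda(Y_n-\sigma Z)^2/2}\le A$, and
hence with $\E e^{s(Y_n-\sigma Z)}\le Ae^{s^2/(2\lambda)}$ for all $s$. Let
$\Delta>\lambda^{-1/2}$. By Lemma 1, there is $t_0$ such that
$|\ell_n(t)/|t|-\sigma|<\Delta$ for $|t|\ge t_0$ and all large $n$.

The $Y_n$ are also uniformly sub-Gaussian. So the second derivative of
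$\log\E e^{tY_n}$ converges to $\sigma^2$, uniformly on $[-t_0,t_0]$. As $\E Y_n=0$, it
follows that $\ell_n(t)/|t|\to\sigma$ uniformly on $0<|t|\le t_0$. Therefore
$\limsup\delta_n\le\lambda^{-1/2}$ along the subsequence. This proves Theorem 4(ii).
It also proves Theorem 5(ii), once we know that $(\delta_n)$ converges.

For an associated sequence, $a_n(t)=2t^{-2}\log\E e^{tS_n}$ is non-negative and
superadditive in $n$, for each $t\ne0$. So is $\inf_ta_n(t)$. By Fekete's lemma,
$n^{-1}\inf_ta_n(t)$ converges, and $a_n(t)/n\to\sup_ma_m(t)/m$ for each $t$. The
latter fact implies that $n^{-1}\sup_ta_n(t)\to\sup_{t,m}a_m(t)/m$. Finally,
$$\delta_n=\max\left\{\sqrt{n^{-1}\sup\nolimits_ta_n(t)}-\sigma,\ \
\sigma-\sqrt{n^{-1}\inf\nolimits_ta_n(t)}\right\},$$
so $(\delta_n)$ converges in $[0,+\infty]$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{dA} A. de Acosta, Moderate deviations and associated Laplace approximations
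for sums of independent random vectors, {\it Trans. Amer. Math. Soc.} {\bf 329} (1992),
357--375.

\bibitem{AG} A. de Acosta and E. Gin\'e, Convergence of moments and related functionals
in the general central limit theorem in Banach spaces, {\it Z. Wahrsch. Verw. Gebiete}
{\bf 48} (1979), 213--231.

\bibitem{Bob} S. G. Bobkov, Berry--Esseen bounds and Edgeworth expansions in the
central limit theorem for transport distances, {\it Probab. Theory Related Fields}
{\bf 170} (2018), 229--262.

\bibitem{BCG} S. G. Bobkov, G. P. Chistyakov and F. G\"otze, R\'enyi divergence and the
central limit theorem, {\it Ann. Probab.} {\bf 47} (2019), 270--323.

\bibitem{Bon} T. Bonis, Stein's method for normal approximation in Wasserstein
distances with application to the multivariate central limit theorem,
{\it Probab. Theory Related Fields} {\bf 178} (2020), 827--860.

\bibitem{Bra} R. C. Bradley, Basic properties of strong mixing conditions. A survey and
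some open questions, {\it Probab. Surv.} {\bf 2} (2005), 107--144.

\bibitem{Chen} X. Chen, The moderate deviations of independent random vectors in a
Banach space, {\it Chinese J. Appl. Probab. Statist.} {\bf 7} (1991), 24--32.

\bibitem{DMR} J. Dedecker, F. Merlev\`ede and E. Rio, Normal approximation for partial
sums: general convex costs, arXiv:2603.01909 (2026).

\bibitem{DS} J.-D. Deuschel and D. W. Stroock, {\it Large Deviations}, Academic Press,
1989.

\bibitem{DV} M. D. Donsker and S. R. S. Varadhan, Asymptotic evaluation of certain
Markov process expectations for large time, III, {\it Comm. Pure Appl. Math.} {\bf 29}
(1976), 389--461.

\bibitem{EH} S. Ekisheva and C. Houdr\'e, Transportation distance and the central limit
theorem, arXiv:math/0607089 (2006).

\bibitem{Jir} M. Jirak, Optimal Cram\'er-type moderate deviation principles, optimal
transport and weak dependence, arXiv:2612.02925 (2026).

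\bibitem{JS} O. Johnson and R. Samworth, Central limit theorem and convergence to
stable laws in Mallows distance, {\it Bernoulli} {\bf 11} (2005), 829--845.

\bibitem{KS} M. Kearns and L. Saul, Large deviation methods for approximate
probabilistic inference, {\it Proc. 14th Conf. on Uncertainty in Artificial
Intelligence} (1998), 311--319.

\bibitem{Kue} J. Kuelbs, Some exponential moments of sums of independent random
variables, {\it Trans. Amer. Math. Soc.} {\bf 240} (1978), 145--162.

\bibitem{Maj} P. Major, On the invariance principle for sums of independent identically
distributed random variables, {\it J. Multivariate Anal.} {\bf 8} (1978), 487--517.

\bibitem{New} C. M. Newman, Normal fluctuations and the FKG inequalities,
{\it Comm. Math. Phys.} {\bf 74} (1980), 119--128.

\bibitem{Pis1} G. Pisier, Sur les espaces de Banach qui ne contiennent pas
uniform\'ement de $\ell^1_n$, {\it C. R. Acad. Sci. Paris S\'er. A} {\bf 277} (1973),
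991--994.

\bibitem{Pis2} G. Pisier, Remarques sur un r\'esultat non publi\'e de B. Maurey,
{\it S\'eminaire d'Analyse Fonctionnelle 1980--1981}, Exp. 5, \'Ecole Polytechnique.

\bibitem{Rio} E. Rio, Upper bounds for minimal distances in the central limit theorem,
{\it Ann. Inst. H. Poincar\'e Probab. Statist.} {\bf 45} (2009), 802--817.

\bibitem{Vil} C. Villani, {\it Topics in Optimal Transportation}, Amer. Math. Soc.,
2003.

\bibitem{Yu} L. Yu, Asymptotics for Strassen's optimal transport problem,
arXiv:1912.02051 (2019).

\bibitem{Zai} A. Yu. Zaitsev, Estimates of transport distance in the central limit
theorem, arXiv:2511.02033 (2025).

\end{thebibliography}
\end{document}
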